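\documentclass[reqno,11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}
\title[Inference without smoothing or ordering]{Inference without smoothing or ordering for panels with cross-sectional and temporal dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper studies inference on the slopes of a fixed effects panel model whose errors are dependent in both dimensions, when no bandwidth, distance, cluster structure or ordering is available for either. We assume that the covariance of the errors is fully symmetric, meaning that no individual leads another. This class contains two-way clustering, all separable covariances and all their sums, and it involves neither stationarity nor decay of correlations. We propose a variance estimator obtained by exchanging time indices in the square of the score. It is unbiased, and it is inconsistent, as every estimator must be. With Gaussian errors it nevertheless yields confidence intervals that are valid in finite samples and whose length has the optimal order. With one regressor, valid intervals of bounded expected length exist if and only if the demeaned regressor matrix has rank at least two. The critical value $3.3$ gives a $5\%$ test in finite samples under every separable Gaussian covariance, and asymptotically under fully symmetric, weakly dependent, non-Gaussian errors. A correction admits leads and lags that are constant over time, and hence all stationary covariances.
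\end{abstract}
\maketitle

\section{\textbf{INTRODUCTION}}

In most panels with $n$ individuals and $T$ periods, one expects the errors to be correlated both across individuals and over time. The usual response is a HAC estimator of the variance of the least squares estimator. Those of Conley (1999) and Kim and Sun (2013) need a distance between individuals and one or more bandwidths. Driscoll and Kraay (1998) and Chiang, Hansen and Sasaki (2024) dispense with the distance but keep a bandwidth in time; see also Hounyo and Lin (2026). The cluster estimators of Arellano (1987) and Cameron, Gelbach and Miller (2011) need neither, but they set to zero the covariance of any two errors that differ in both indices.

Hidalgo and Schafgans (2021), building on Robinson (1998), showed that both the distance and the bandwidth can be avoided without such zeros. They multiply sample cross-covariances of regressors and residuals, and add the products over all pairs of individuals and all lags. Their argument rests on stationarity and short memory in time, up to a multiplicative form of heteroskedasticity, and on $n,T\to\infty$. Our ignorance about the cross-section is thus made good by what is assumed about time. This leaves open whether inference is possible when we are equally ignorant about both dimensions. The errors may have unit roots or changing dynamics, or the second index may label products or industries rather than dates.

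We show that it is possible. When all individuals have the same dynamics, the covariance in Hidalgo and Schafgans' model is separable, that is, the Kronecker product of a cross-sectional and a temporal matrix. We keep just one consequence of separability,
\begin{equation}
\Cov(u_{pt},u_{qs})=\Cov(u_{ps},u_{qt})\qquad\text{for all }p,q,t,s, \label{fs}
\end{equation}
which Gneiting (2002) calls \emph{full symmetry}. It also holds under two-way clustering, and it is preserved when covariances are added. It leaves $n(n+1)T(T+1)/4$ free parameters, more than half of those in an unrestricted covariance matrix, while there are only $nT$ observations.

The idea is simple. Arrange the errors and the least squares weights in $n\times T$ matrices $U$ and $H$, so that the estimation error is $\tr(H'U)$. Under (\ref{fs}), the square of the trace of $H'U$ has the same expectation as the trace of its square. This suggests the ratio
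\begin{equation}
\tr(H'U)\big/\,\big|\tr\{(H'U)^2\}\big|^{1/2}. \label{ratio}
\end{equation}
It has no tuning parameter, and it is unchanged if individuals or periods are permuted. The quantity inside the absolute value can be negative even in very large samples. What matters is that it is rarely close to zero.

Our results are as follows.
\begin{enumerate}
\item With Gaussian errors, (\ref{ratio}) has a tail bound that holds for all $n$, $T$, regressors and fully symmetric covariances. Under every separable covariance, however strong the dependence, $3.3$ is a valid $5\%$ critical value (Theorem \ref{T1}).
\item With one regressor, the shortest valid interval has length of order $1/\rho$, where $\rho$ is the distance of the demeaned regressor from the matrices of rank one. A closed-form interval attains this order (Theorem \ref{T2}). For typical regressors it is $(nT)^{-1/2}$.
\item Finite sample validity and optimal order extend to several regressors of low leverage, and to departures from (\ref{fs}) that are constant over time (Theorem \ref{T3}). One procedure then covers stationary errors with heterogeneous dynamics, two-way clustered errors with arbitrary conditional heteroskedasticity, and their sums.
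\item In large panels with weak dependence, $3.3$ remains valid without separability or normality, and it cannot be lowered to $3.1$ (Theorem \ref{T4}). No consistent variance estimator exists (Proposition \ref{P2}).
\end{enumerate}

Other methods also avoid consistent variance estimation. Those of Kiefer, Vogelsang and Bunzel (2000) and Ibragimov and M\"uller (2010) need known groups of observations that are nearly independent. The finite sample results of Harris (2020) need stationarity, as does the treatment of autocorrelation in P\"otscher and Preinerstorfer (2018), and those of Guo, Toulis and Wang (2026) need exchangeability. Song (2016) and Leung (2022) need no ordering but give up the parametric rate, and Kojevnikov and Song (2023) show that inference on a mean is impossible when nothing is known about the dependence. A single data matrix with separable covariance is studied by Efron (2009), Allen and Tibshirani (2012) and Hornstein et al.\ (2019), the last two with penalised covariance estimators. Hoff (2016) shows how hard the dependence is to detect there. To our knowledge, (\ref{fs}) has not been used to construct standard errors, and no finite sample test with power at the parametric rate was known even for an unrestricted separable covariance.

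Section 2 gives the conditions and the main finite sample results. Section 3 treats several regressors and leads and lags, Section 4 treats non-Gaussian errors, and Section 5 concludes. Appendix A contains the proofs and Appendix B the lemmas they use.

\section{\textbf{THE REGULARITY CONDITIONS AND MAIN RESULTS}}

We consider the model
\begin{equation}
y_{pt}=\beta'x_{pt}+\eta_p+\mu_t+u_{pt},\qquad p=1,\dots,n,\quad t=1,\dots,T, \label{model}
\end{equation}
with $k$ strictly exogenous regressors and unrestricted fixed effects. Unless stated otherwise we condition on the regressors, so that $Eu_{pt}=0$.

Let $Y,U,X_1,\dots,X_k$ be the corresponding $n\times T$ matrices. A lower case letter denotes such a matrix stacked as a vector, individual by individual. We write $\langle A,B\rangle=\tr(A'B)$, $\|A\|$ for the Frobenius norm and $\|A\|_\op$ for the spectral norm. The standard normal distribution function and density are $\Phi$ and $\phi$. The covariance matrix $\Sigma=E(uu')$ has $T\times T$ blocks $\Sigma_{pq}$. It may be singular and may depend on the regressors.

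Let $\cE$ be the space of $n\times T$ matrices whose rows and columns sum to zero. A tilde denotes projection on $\cE$, that is, two-way demeaning, and $\widetilde\Sigma=E(\tilde u\tilde u')$. We assume that the $\widetilde X_j$ are linearly independent. The parameter of interest is $\beta_1$. Let $H$ be the residual from regressing $\widetilde X_1$ on the other $\widetilde X_j$, divided by its squared norm. The least squares estimator and its variance satisfy
\[
\widehat\beta_1-\beta_1=\langle H,U\rangle,\qquad V=h'\Sigma h .
\]

\begin{description}
\item[Condition C1] \emph{Every block $\Sigma_{pq}$ is symmetric, that is, (\ref{fs}) holds.}
\item[Condition C2] \emph{The errors are jointly Gaussian.}
\end{description}

Three examples show the scope of C1.

First, it holds when $\Sigma$ is \emph{separable}, that is, $\Sigma=A\otimes B$ with $A$ and $B$ positive semidefinite. Here $A$ may come from a spatial autoregression with unknown weights or from strong factors, and $B$ from long memory, unit roots or breaks. This includes Hidalgo and Schafgans' model with homogeneous dynamics, together with their multiplicative heteroskedasticity.

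Second, it holds under two-way clustering, where $\Sigma_{pp}$ is arbitrary and $\Sigma_{pq}$ is diagonal for $p\ne q$.

Third, it holds for sums of any number of uncorrelated components of these kinds. An example is a model with many uncorrelated factors, each with its own dynamics, plus clustered idiosyncratic errors.

What C1 excludes is that one individual leads another. We relax this in Section 3, and we relax C2 in Section 4. By conditioning, our finite sample size and coverage statements also hold for all mixtures of the Gaussian laws to which they apply. This allows for stochastic volatility and heavy tails.

There is a sense in which C1 is the only possible choice. If the dependence in each dimension is of unknown form, the covariance model should be closed under arbitrary filters $U\mapsto AUB'$. Throughout, the length $|\mathcal C|$ of a confidence set is its Lebesgue measure.

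\begin{proposition}\label{P1}
$(\mathbf a)$ The symmetric matrices with symmetric blocks form the linear span of the separable covariance matrices.

$(\mathbf b)$ A linear space of symmetric $nT\times nT$ matrices that contains $I$, and is closed under $\Sigma\mapsto(A\otimes B)\Sigma(A\otimes B)'$ for all $A$ and $B$, is either the space in $(\mathbf a)$ or the space of all symmetric matrices.

$(\mathbf c)$ Under C2, a confidence set for $\beta_1$ with coverage at least $1-\alpha>0$ for all parameters and all $\Sigma$ has expected length unbounded over the parameters when $\Sigma=I$.
\end{proposition}

Our estimators come from the following identity. For fixed $n\times T$ matrices $G_1,G_2$, Condition C1 gives
\begin{equation}
E\tr(G_1'UG_2'U)=\sum_{p,q,t,s}G_{1,pt}G_{2,qs}E(u_{ps}u_{qt})
=\Cov(\langle G_1,U\rangle,\langle G_2,U\rangle). \label{id}
\end{equation}
For $b\in\mathbb R^k$ put $U(b)=Y-\sum_jb_jX_j$ and
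\[
S(b)=\tr\{H'U(b)\},\qquad W(b)=\tr\{(H'U(b))^2\}.
\]
Neither depends on the fixed effects, because $H\in\cE$. By (\ref{id}), $EW(\beta)=V$. We reject the hypothesis $\beta=b$ when $|S(b)|>c|W(b)|^{1/2}$.

\begin{theorem}\label{T1}
Assume C1 and C2. The following hold for all $n$, $T$, regressors and $c>0$.

$(\mathbf a)$ $P\{|S(\beta)|>c|W(\beta)|^{1/2}\}\le\sqrt3/c$.

$(\mathbf b)$ If $\Sigma$ is separable, this probability is at most $0.522/c^2+3.05\,\Phi(-c)$, which is less than $0.05$ at $c=3.3$.

$(\mathbf c)$ Let $k=1$, $\nu=\|\widetilde X\|_\op^2/\|\widetilde X\|^2$ and $c^2\nu\le\nu_0<1$. The set of values that are not rejected has expected diameter at most $C\|\Sigma\|_\op^{1/2}/\|\widetilde X\|$, where $C$ depends only on $c$ and $\nu_0$.
\end{theorem}

\begin{remark}\label{R1}
The order $1/c$ in $(\mathbf a)$ cannot be improved. Orthonormal bases for the centred vectors identify $\cE$ with the $(n-1)\times(T-1)$ matrices and preserve C1. In these coordinates let $H=I_2$, and let $U$ have rows $(\xi_1,\xi_1)$ and $(-\xi_2,\xi_2)$, with $\xi_1,\xi_2$ independent standard normal. Then (\ref{ratio}) is $(\xi_1+\xi_2)/|\xi_1-\xi_2|$, which is Cauchy. The smallest $5\%$ critical value for the whole of C1 therefore lies between $12.7$ and $34.7$. Part $(\mathbf b)$ and Theorem \ref{T4} show when such large values are unnecessary.
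\end{remark}

\begin{remark}
The ratio (\ref{ratio}) treats its two matrices alike and does not depend on their scale. Let $k=1$, and let $\widetilde X$ be centred Gaussian and independent of $U$. Conditioning on $U$ shows that $(\mathbf a)$ and $(\mathbf b)$ hold for completely arbitrary errors if the covariance of $\widetilde X$ is fully symmetric or separable, respectively. Ding et al.\ (2026) study this exchange of roles for cluster and HAC standard errors.
\end{remark}

\subsection{\textbf{Optimal confidence intervals with one regressor}}

We now determine for which regressors inference is possible, and with what precision. Let $k=1$, and let $\widetilde X=\sum_is_il_ir_i'$ be a singular value decomposition with $s_1\ge s_2\ge\dots>0$. Define
\[
\rho^2=\sum_{i\ge2}s_i^2 .
\]
If $\rho>0$, let $X_o$ and $X_e$ be the sums of the odd and the even terms of the decomposition. Put $H_o=X_o/\|X_o\|^2$ and $H_e=X_e/\|X_e\|^2$. Then $b_o=\langle H_o,Y\rangle$ and $b_e=\langle H_e,Y\rangle$ are both unbiased for $\beta$. They are correlated, but (\ref{id}) estimates their covariance. We set
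\[
\check\beta=\frac{b_o+b_e}2,\qquad \check V=\frac{(b_o-b_e)^2}4+\tr(H_o'YH_e'Y).
\]

\begin{theorem}\label{T2}
Assume C2, and let $k=1$ and $0<\alpha\le1/2$.

$(\mathbf a)$ If $\rho>0$, then under C1 the interval $\check\beta\pm\sqrt3\,\alpha^{-1}|\check V|^{1/2}$ has coverage at least $1-\alpha$ and expected length at most $7\alpha^{-1}\|\Sigma\|_\op^{1/2}/\rho$.

$(\mathbf b)$ Let $\mathcal C$ have coverage at least $1-\alpha$ for all parameters and all $\Sigma$ satisfying C1. Then, at $\Sigma=\sigma^2I$ with $\sigma>0$,
\[
\sup_{\beta,\eta,\mu}E|\mathcal C|\ \ge\ \sqrt\pi\,(3/4-\alpha)\,\sigma/\rho ,
\]
where the right side is infinite if $\rho=0$.
\end{theorem}

The minimax expected length over $\|\Sigma\|_\op\le\sigma^2$ is therefore of exact order $\sigma/\rho$, for every design, and it is attained without knowing $\sigma$. If the leading singular component accounts for at most a fixed fraction of $\|\widetilde X\|^2$, this is the order available to someone who knows that the errors are white noise.

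At the other extreme are regressors of rank one, such as a policy adopted on a common date or an exposure multiplied by one aggregate shock. For these, assumptions beyond C1 are indispensable. Two adoption dates inside the sample and an untreated group already give rank two.

\section{\textbf{SEVERAL REGRESSORS, LEADS AND LAGS}}

Two things remain to be done in finite samples. We must remove the effect of estimating $\beta_2,\dots,\beta_k$. We must also allow for leads and lags, which arise when correlated individuals have different dynamics.

\begin{description}
\item[Condition C1$'$] \emph{For all $p,q$, the difference $\Cov(u_{pt},u_{qs})-\Cov(u_{ps},u_{qt})$ depends on $(t,s)$ only through $t-s$.}
\end{description}

Every covariance stationary vector process satisfies C1$'$, including those in Hidalgo and Schafgans' Condition C1. So does its sum with any uncorrelated process that satisfies our C1. The order of the periods now matters, but there is still no restriction on the decay of correlations.

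We work with linear operators $F$ on $\cE$, written as block matrices $(F_{pq})$ that sum to zero in each of their four indices. Let $J=I_T-\mathbf 1\mathbf 1'/T$. Let $\varpi$ be the orthogonal projection of the $T\times T$ matrices on the space
\[
\mathcal A=\{JBJ:\ B\text{ is Toeplitz and }B'=-B\}.
\]
Define
\[
(\Gamma F)_{pq}=(F_{pq})',\qquad(\Pi F)_{pq}=\varpi(F_{pq}).
\]
The map $\Gamma$ is the partial transpose, used by Peres (1996) to study separability of quantum states. Put
\[
\cR=\Gamma\quad\text{under C1},\qquad \cR=\Gamma+2\Pi\quad\text{under C1}'.
\]
In each block, $\cR$ keeps the symmetric part and changes the sign of the antisymmetric part, except that under C1$'$ it also keeps the component in $\mathcal A$. It is therefore a self-adjoint isometry for the Frobenius inner product. It maps symmetric operators to symmetric operators, and
\begin{equation}
\cR\widetilde\Sigma=\widetilde\Sigma . \label{fix}
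\end{equation}

With $\hat u$ the least squares residuals, our basic variance estimator is
\begin{equation}
\widehat V=\hat u'K\hat u,\qquad K=\cR(hh'). \label{Vhat}
\end{equation}
Under C1 this is $\tr\{(H'\widehat U)^2\}$. Under C1$'$ there is the additional term $2\hat u'\Pi(hh')\hat u$. Apart from weights and the demeaning, that term multiplies the odd parts of the sample cross-covariances of $H$ and $\widehat U$, and adds over pairs and lags. In other words, Hidalgo and Schafgans' device is applied only to the asymmetric part of the dependence.

The use of residuals makes (\ref{Vhat}) biased. We remove the bias exactly, in the manner of Rao (1970). See Chen (2026) and Yap (2026) for recent work on unbiased and conservative quadratic estimators.

Let $Z_1,\dots,Z_k$ be an orthonormal basis for the span of the $\widetilde X_j$. Let $P=\sum_jz_jz_j'$, and let $M=I-P$ on $\cE$. Let $\cF$ be the space of symmetric operators with $MFM=0$. The orthogonal projection on $\cF$ is $\cP F=F-MFM$. Let $\gamma$ be the smallest nonnegative number such that
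\[
\langle F,\cR F\rangle\le\gamma\|F\|^2\qquad\text{for all }F\in\cF .
\]
It depends only on the regressors. If $\gamma<1$, the linear system
\begin{equation}
F-\cP\cR F=hh',\qquad F\in\cF, \label{sys}
\end{equation}
which has at most $knT$ unknowns, has a unique solution $F_*$. We put $\overline V=\hat u'(\cR F_*)\hat u$.

\begin{theorem}\label{T3}
$(\mathbf a)$ Let $\nu=\sum_j\|Z_j\|_\op^2$. Then $\gamma\le2\nu$ when $\cR=\Gamma$, and $\gamma\le18\nu\log(eT)$ when $\cR=\Gamma+2\Pi$.

$(\mathbf b)$ Assume $\gamma<1$ and either C1 or C1$'$, with the corresponding $\cR$. Then $E\overline V=V$. If C2 also holds, the interval $\widehat\beta_1\pm\sqrt3\,\alpha^{-1}|\overline V|^{1/2}$ has coverage at least $1-\alpha$ and expected length at most
\[
\frac{5\,\|\Sigma\|_\op^{1/2}\|H\|}{\alpha\,(1-\gamma)^{1/2}} .
\]
\end{theorem}

For regressors with independent standard normal entries, $\nu$ is of order $k/\min(n,T)$. Even if $\Sigma=\sigma^2I$ is known, every valid confidence set has worst-case expected length at least $\sqrt{2\pi}(1-\alpha)\sigma\|H\|$, by Lemma \ref{Llow}. The bound in $(\mathbf b)$ thus has the optimal order whenever $\gamma$ stays away from one.

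\section{\textbf{NON-GAUSSIAN ERRORS IN LARGE PANELS}}

We now consider sequences of models in which everything may change with the sample, and in which $V>0$. Like Hidalgo and Schafgans, we take the errors to be linear in independent innovations. Here the coefficients need have no spatial or temporal pattern.

\begin{description}
\item[Condition C3] $(\mathbf i)$ \emph{$\tilde u=\sum_{\ell\ge1}a_\ell\varepsilon_\ell$ with $a_\ell\in\cE$ and $\sum_\ell\|a_\ell\|^2<\infty$. The $\varepsilon_\ell$ are independent, with zero mean, unit variance and uniformly bounded fourth moments.}

$(\mathbf{ii})$ \emph{With $q_{\ell m}=a_\ell'Ka_m$,}
\[
\sum_\ell(h'a_\ell)^4+\sum_\ell q_{\ell\ell}^2+\sup_\ell\sum_mq_{\ell m}^2=o(V^2).
\]
\item[Condition C4] $k\,\|\widetilde\Sigma\|_\op\|K\|_\op=o(V)$.
\end{description}

Condition C3$(\mathbf{ii})$ makes individual innovations negligible. Gaussian errors always satisfy C3, since each innovation can be split into many. The condition also permits strong dependence. Let $U=A\Xi B'$, where $\Xi$ is a matrix of innovations, and put $G=A'HB$ and $\cR=\Gamma$. The left side of C3$(\mathbf{ii})$ is then $2\sum G_{pt}^4+\max_{p,t}\|G_{p\cdot}\|^2\|G_{\cdot t}\|^2$, and $V=\|G\|^2$. So it suffices that the largest row, or the largest column, of $G$ has a vanishing share of $\|G\|^2$.

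Condition C4 does limit the strength of the dependence. The operator $\Gamma(hh')$ maps $U$ to $HU'H$, so
\begin{equation}
\|\Gamma(hh')\|_\op\le\|H\|_\op^2 . \label{Kop}
\end{equation}
Suppose that $k$ is fixed, $\cR=\Gamma$ and $V\asymp\|H\|^2$. Then C4 holds if $\|\widetilde\Sigma\|_\op$ is of smaller order than $\|H\|^2/\|H\|_\op^2$, a ratio that can be as large as $\min(n,T)-1$.

For independent standard normal $\xi_1,\xi_2$, define
\[
\bar p(c)=\sup_{s\ge0}P\{\xi_1^2>c^2|1+s\xi_2|\}.
\]

\begin{theorem}\label{T4}
$(\mathbf a)$ Under C1 and C3 with $\cR=\Gamma$, the bounds in Theorem \ref{T1}$(\mathbf a)$ and $(\mathbf b)$ hold for the upper limit of the rejection probability.

$(\mathbf b)$ Assume C3, C4 and $\langle K,\widetilde\Sigma\rangle/V\to1$. The last condition holds under C1 or C1$'$ with the corresponding $\cR$. Then
\begin{equation}
\limsup P\{|\widehat\beta_1-\beta_1|>c|\widehat V|^{1/2}\}\le\bar p(c)\le0.522/c^2+\Phi(-c), \label{asy}
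\end{equation}
and $E|\widehat V|=O(\|\widetilde\Sigma\|_\op\|H\|^2)$.

$(\mathbf c)$ The bound $\bar p(c)$ cannot be lowered under C1--C4, and $\bar p(3.3)<0.05<\bar p(3.1)$.
\end{theorem}

Under C1, the resulting $95\%$ interval is
\[
\widehat\beta_1\ \pm\ 3.3\,\big|\tr\{(H'\widehat U)^2\}\big|^{1/2}.
\]
The proof shows that under white noise $\widehat V/V$ converges in distribution to $1+\sqrt2\,\xi_2$. Since $E|1+\sqrt2\,\xi_2|^{1/2}\approx1.09$, the interval is then on average about $1.8$ times as long as one that uses the true variance.

The next result gives primitive conditions with random regressors. In it, $V$ is the variance conditional on the regressors.

\begin{corollary}\label{Cor}
Let $k$ be fixed and $\min(n,T)\to\infty$. Suppose that $\tilde u$ and the stacked vector $(\tilde x_1',\dots,\tilde x_k')'$ are independent of each other, that each is linear in innovations as in C3$(\mathbf i)$, and that their covariance matrices have bounded spectral norms. Suppose also that $(nTV)^{-1}$ and the inverse of the matrix $(\langle\widetilde X_i,\widetilde X_j\rangle/nT)_{i,j}$ are $O_p(1)$. Then (\ref{asy}) holds and $\widehat V=O_p(1/nT)$ in each of the following cases:

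$(\mathbf i)$ $\cR=\Gamma$ and the errors satisfy C1;

$(\mathbf{ii})$ $\cR=\Gamma$ and every linear combination of the $\widetilde X_j$ has a fully symmetric covariance, with no symmetry required of the errors;

$(\mathbf{iii})$ $\cR=\Gamma+2\Pi$, the errors satisfy C1$'$, and $\log^2T=o(n)$.
\end{corollary}

Under their conditions, Hidalgo and Schafgans obtain a consistent variance estimator and can use normal critical values. Our last result shows that this cannot be achieved under C1, even with weakly dependent Gaussian errors. It uses contiguity, as Kojevnikov and Song (2023) do for large clusters.

\begin{proposition}\label{P2}
Assume C2, and take any sequence of designs with $\|H\|_\op^2\le\|H\|^2/2$. Let $\mathcal S$ be the set of $\Sigma$ that satisfy C1 and have eigenvalues in $[1/2,3/2]$.

$(\mathbf a)$ No estimator $V^*$ satisfies $V^*/V\to_p1$ uniformly over $\mathcal S$.

$(\mathbf b)$ Suppose that at $\Sigma=I$ a confidence set has length at most $2\Phi^{-1}(1-\alpha/2)\|H\|(1+o_p(1))$, uniformly in the parameters. Then the upper limit of its smallest coverage over the parameters and $\mathcal S$ is below $1-\alpha$.
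\end{proposition}

\section{\textbf{CONCLUSIONS}}

Inference on panel slopes without smoothing does not require stationarity, weak dependence or an ordering of either dimension. One symmetry of the covariance is enough, and it is shared by the separable and the clustered models in common use. Among linear covariance models that contain white noise and are closed under filtering, it defines the only one in which inference is possible. With one regressor, the attainable precision is determined by how far that regressor is from rank one.

The results have limits. They concern balanced panels with strictly exogenous regressors. The critical value that protects against every fully symmetric covariance is large, and $3.3$ is justified only under separability or weak dependence. The lengths are optimal up to constants, and we have not found the best constants. All numerical values are analytic, and we have not run simulations.

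\bigskip
\renewcommand{\theequation}{A.\arabic{equation}}\setcounter{equation}{0}
\begin{center}{\large\textbf{Appendix A: PROOF OF MAIN RESULTS}}\end{center}

Throughout, $C$ denotes a finite constant. If $w$ is linear in innovations as in C3$(\mathbf i)$ and has covariance matrix $\Omega$, expanding the quadratic form gives, for any matrix $F$,
\begin{equation}
\Var(w'Fw)\le C\|\Omega\|_\op^2\|F\|^2 . \label{var}
\end{equation}
For Gaussian $w$ we may take $C=2$.

For lower bounds we use the submodel $y=\beta_1x+u$ with $x=h/\|h\|^2$. It is obtained from (\ref{model}) by taking the other slopes and the fixed effects proportional to $\beta_1$. When $k=1$, $x=\tilde x$.

\subsection*{\textbf{PROOF OF PROPOSITION \ref{P1}}}

The symmetric $nT\times nT$ matrices are the direct sum of two spaces. The first, $\mathcal L_+$, is spanned by the $A\otimes B$ with $A,B$ symmetric. The second, $\mathcal L_-$, is spanned by those with $A,B$ antisymmetric. Transposing the blocks acts as $+1$ on $\mathcal L_+$ and as $-1$ on $\mathcal L_-$. Positive semidefinite matrices span the symmetric ones, which gives $(\mathbf a)$.

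A space as in $(\mathbf b)$ contains every $AA'\otimes BB'$, and hence $\mathcal L_+$. If it is larger, it contains a nonzero $F\in\mathcal L_-$. Some entry $(F_{pq})_{ts}$ with $p\ne q$ and $t\ne s$ is then nonzero. The restriction of $F$ to these two individuals and two periods is a nonzero multiple of $B_0\otimes B_0$, where $B_0$ spans the antisymmetric $2\times2$ matrices. Apply filters that move these individuals and periods to any others and delete the rest. This produces a basis of $\mathcal L_-$.

For $(\mathbf c)$, apply Lemma \ref{Llow} with $\Sigma=I+rxx'$. Here $\tau=0$ and $v\ge r$. Let $r\to\infty$. \hfill$\square$

\subsection*{\textbf{PROOF OF THEOREM \ref{T1}}}

Write $S=S(\beta)$ and $W=W(\beta)$. Part $(\mathbf a)$ follows from (\ref{id}) and Lemma \ref{Lanti}.

For $(\mathbf b)$, write $U=A^{1/2}\Xi B^{1/2}$, where $\Xi$ has independent standard normal entries. Put $G=A^{1/2}HB^{1/2}$. Then $S=\tr(G'\Xi)$ and $W=\tr\{(G'\Xi)^2\}$. We may assume $G\neq0$. Let $g_i$ be the positive singular values of $G$. Expressing $\Xi$ in the singular bases of $G$ gives independent standard normal $\xi_{ij}$ with
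\[
S=\sum_ig_i\xi_{ii},\qquad W=R^2+2\sum_{i<j}g_ig_j\xi_{ij}\xi_{ji},\qquad R^2=\sum_ig_i^2\xi_{ii}^2 .
\]
Conditionally on $\{\xi_{ij}:i\ge j\}$, the variables $S$ and $R$ are fixed and $W/R^2$ is normal with mean one. Lemma \ref{Lnorm} with $\epsilon=S^2/(cR)^2$ gives
\[
P\{S^2>c^2|W|\}\le\frac{0.522}{c^2}E\frac{S^2}{R^2}+0.478\,P\{|S|>cR\}.
\]
Now condition on the $|\xi_{ii}|$, as in Efron (1969). Then $S/R$ is a sum of independent random signs whose weights have unit norm, so $E(S^2/R^2)=1$. Bentkus and Dzindzalieva (2015) prove that such a sum is at least $c$ with probability at most $\Phi(-c)/\{4\Phi(-\sqrt2)\}\le3.18\,\Phi(-c)$. This gives the stated bound. At $c=3.3$ it is below $0.0480+0.0015$.

For $(\mathbf c)$, put $\Delta=b-\beta$ and $S_1=\langle H\widetilde X'H,U\rangle$. Then
\[
S(b)=S-\Delta,\qquad W(b)=W-2\Delta S_1+\Delta^2\tr\{(H'\widetilde X)^2\},
\]
and the last trace lies in $[0,\nu]$. If $b$ is not rejected, then
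\[
|\Delta|\le|S|+c|W|^{1/2}+c(2|\Delta S_1|)^{1/2}+\nu_0^{1/2}|\Delta| .
\]
Put $\epsilon=(1-\nu_0^{1/2})/2$. The third term is at most $\epsilon|\Delta|+c^2|S_1|/(2\epsilon)$, so
\[
\epsilon|\Delta|\le|S|+c|W|^{1/2}+c^2|S_1|/(2\epsilon).
\]
As $\|H\widetilde X'H\|\le\nu\|H\|$, both $E|S|$ and $E|S_1|$ are at most $\|\Sigma\|_\op^{1/2}\|H\|$. The matrix of the quadratic form $W$ is $\Gamma(hh')$, whose norm is $\|H\|^2$. By (\ref{var}), $EW^2\le3\|\Sigma\|_\op^2\|H\|^4$. Since $\|H\|=1/\|\widetilde X\|$, the claim follows. \hfill$\square$

\subsection*{\textbf{PROOF OF THEOREM \ref{T2}}}

$(\mathbf a)$ The matrices $H_o,H_e$ belong to $\cE$, are orthogonal, and have inner product one with $\widetilde X$. Orthogonality of the singular vectors gives $H_o'\widetilde XH_e'=H_e'\widetilde XH_o'=0$. Hence $\check V$ is unchanged when $Y$ is replaced by $U$. By (\ref{id}),
\[
E\check V=\tfrac14\Var(b_o-b_e)+\Cov(b_o,b_e)=\Var(\check\beta),
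\]
and Lemma \ref{Lanti} gives the coverage.

Since $\|X_o\|^2\ge\|X_e\|^2\ge\rho^2/2$, both $\|H_o\|^2$ and $\|H_e\|^2$ are at most $2/\rho^2$. Put $\omega=\|\Sigma\|_\op/\rho^2$. The first term of $\check V$ has mean at most $\omega$. The second has mean at most $2\omega$ in absolute value. Its matrix is $\Gamma(h_oh_e'+h_eh_o')/2$, whose norm is at most $\sqrt2/\rho^2$, so its variance is at most $4\omega^2$ by (\ref{var}). Thus $E|\check V|\le(1+2\sqrt2)\omega\le4\omega$. By Jensen's inequality, the expected length is at most $4\sqrt3\,\omega^{1/2}/\alpha$.

$(\mathbf b)$ Take any positive $r\ge\rho$. Let $w$ be the stacked form of $s_1l_1r_1'$, so that $\|x-w\|\le r$. The matrix $\Sigma=\sigma^2(I+ww'/r^2)$ is a sum of two separable matrices and satisfies C1. We bound $v$ and $\tau$ in Lemma \ref{Llow}.

If $g'x=1$ and $a=g'w$, then $|1-a|\le r\|g\|$. Therefore
\[
g'\Sigma g\ge\sigma^2\{(1-a)^2+a^2\}/r^2\ge\sigma^2/(2r^2),
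\]
and $v\ge\sigma^2/(2r^2)$.

The projection of $w$ orthogonal to $x$ has norm at most $r$. The two laws of the residual thus differ only in one direction, in which the variance is multiplied by some $\kappa\in[1,2]$. The Kullback--Leibler divergence of the white noise law from the other is $(\kappa^{-1}-1+\log\kappa)/2<0.1$. Pinsker's inequality gives $\tau<1/4$.

Lemma \ref{Llow} now yields $\sup E|\mathcal C|\ge\sqrt\pi(3/4-\alpha)\sigma/r$. Let $r\downarrow\rho$. \hfill$\square$

\subsection*{\textbf{PROOF OF THEOREM \ref{T3}}}

$(\mathbf a)$ Let $F\in\cF$ and $g_j=(I-P/2)Fz_j$. Since $F=PF+FP-PFP$,
\[
F=\sum_j(z_jg_j'+g_jz_j'),\qquad\sum_j\|G_j\|^2=\|MFP\|^2+\tfrac14\|PFP\|^2\le\tfrac12\|F\|^2 .
\]
Put $\theta=\sum_j\|Z_j\|_\op\|G_j\|$. By the Cauchy--Schwarz inequality, $\theta^2\le\nu\|F\|^2/2$.

For $n\times T$ matrices $B_1,\dots,B_4$ we have
\[
\langle b_1b_2',\Gamma(b_3b_4')\rangle=\tr(B_1'B_3B_2'B_4).
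\]
This is bounded in absolute value by the spectral norms of any two factors times the Frobenius norms of the other two. Expanding $F$ gives $\langle F,\Gamma F\rangle\le4\theta^2\le2\nu\|F\|^2$.

With $L=\log(eT)$, Lemma \ref{Ltoe} gives $\|\Pi F\|\le4L^{1/2}\theta$. Hence $2\langle F,\Pi F\rangle=2\|\Pi F\|^2\le16L\nu\|F\|^2$. Adding the two bounds proves $(\mathbf a)$.

$(\mathbf b)$ We have $hh'\in\cF$, because $Mh=0$. The operator $I-\cP\cR$ on $\cF$ is self-adjoint, with eigenvalues at least $1-\gamma$. So (\ref{sys}) has a unique solution, and $\|F_*\|\le\|H\|^2/(1-\gamma)$.

As $\hat u=M\tilde u$, we have $\overline V=\tilde u'Q\tilde u$ with
\[
Q=M(\cR F_*)M=\cR F_*-\cP\cR F_*=\cR F_*-F_*+hh' .
\]
By (\ref{fix}) and self-adjointness, $\langle\cR F_*-F_*,\widetilde\Sigma\rangle=0$. Thus $E\overline V=V$, and Lemma \ref{Lanti} gives the coverage.

Finally $\|Q\|\le\|F_*\|$, so (\ref{var}) gives $E\overline V^2\le3\|\Sigma\|_\op^2\|H\|^4/(1-\gamma)^2$. The length bound follows from Jensen's inequality and $2\cdot3^{3/4}<5$. \hfill$\square$

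\subsection*{\textbf{PROOF OF THEOREM \ref{T4}}}

Put $S=h'\tilde u$, $W=\tilde u'K\tilde u$, $Q=(q_{\ell m})$ and $D=V+\sqrt2\|Q\|$. In both $(\mathbf a)$ and $(\mathbf b)$,
\[
EW=\tr Q=\langle K,\widetilde\Sigma\rangle=V(1+o(1)).
\]
Under C1 or C1$'$ the equality $EW=V$ is exact, by (\ref{fix}). Let $S^g,W^g$ be the same forms in standard normal innovations.

The pairs $(S/V^{1/2},W/D)$ are tight by (\ref{var}). It therefore suffices to consider subsequences along which they converge to some $(\xi_1,\omega)$ and $V/D\to m\in[0,1]$. By Lemma \ref{Lswap}, $(S^g/V^{1/2},W^g/D)$ has the same limit. In particular $\xi_1$ is standard normal.

Let $\lambda_j$ be the eigenvalues of $Q/D$, and let $\sigma_j$ be the coefficients of $S^g/V^{1/2}$ in a corresponding orthonormal basis. The characteristic function of $(S^g/V^{1/2},(W^g-\tr Q)/D)$ at $(a,b)$ is
\begin{equation}
\prod_j(1-2ib\lambda_j)^{-1/2}\exp\Big\{-ib\lambda_j-\frac{a^2\sigma_j^2}{2(1-2ib\lambda_j)}\Big\}, \label{cf}
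\end{equation}
where $\sum\sigma_j^2=1$ and $2\sum\lambda_j^2\to(1-m)^2$.

$(\mathbf a)$ The upper limit of the rejection probability is at most $P\{m\xi_1^2\ge c^2|\omega|\}$.

Suppose $m>0$ and take $0<c'<c$. Since $\xi_1\ne0$ almost surely, this probability is at most
\[
P\{m\xi_1^2>c'^2|\omega|\}\le\liminf P\{(S^g)^2>c'^2|W^g|\}.
\]
Apply Theorem \ref{T1} and let $c'\uparrow c$.

Suppose $m=0$. At $a=0$ the modulus of (\ref{cf}) is at most $(1+4b^2\sum\lambda_j^2)^{-1/4}$, which tends to $(1+2b^2)^{-1/4}$. The characteristic function of $\omega$ therefore vanishes at infinity. Hence $\omega$ has no atoms, and the probability is zero.

$(\mathbf b)$ The symmetric matrix $K-MKM=PK+MKP$ has nuclear norm at most $2k\|K\|_\op$. By its spectral decomposition and C4,
\[
E|\widehat V-W|\le2k\|K\|_\op\|\widetilde\Sigma\|_\op=o(V).
\]
Condition C4 also gives $\max|\lambda_j|\le\|\widetilde\Sigma\|_\op\|K\|_\op/V\to0$. Expanding logarithms, (\ref{cf}) tends to $\exp\{-a^2/2-b^2(1-m)^2/2\}$. Hence
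\[
(S/V^{1/2},\widehat V/D)\ \to_d\ (\xi_1,\ m+(1-m)\xi_2),
\]
with $\xi_1,\xi_2$ independent standard normal. The rejection probability tends to
\[
P\{m\xi_1^2>c^2|m+(1-m)\xi_2|\},
\]
because equality in this event has probability zero. The limit is zero if $m=0$, and it is at most $\bar p(c)$ otherwise. Lemma \ref{Lnorm}, applied conditionally on $\xi_1$, gives the second inequality in (\ref{asy}). The bound on $E|\widehat V|$ follows from (\ref{var}) and $\|K\|=\|H\|^2$.

$(\mathbf c)$ Use the coordinates of Remark \ref{R1} with $n=T=d+1$, and let $\widetilde X=I_d$. Take independent Gaussian errors, with variance one on the diagonal and $s/\sqrt2$ elsewhere. Then $V=1/d$ and $\|K\|_\op\le1/d^2$, so C1--C4 hold as $d\to\infty$. Moreover
\[
2\|Q\|^2=\Var(W)=\{2d+d(d-1)s^2\}/d^4 .
\]
Thus $(1-m)/m=s$, and the rejection probability tends to $P\{\xi_1^2>c^2|1+s\xi_2|\}$. Every $s\ge0$ occurs in this way.

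The inequality $\bar p(3.3)<0.05$ follows from (\ref{asy}). For the other, integrating $\tanh z\ge z-z^3/3$ over $z\geq0$ gives $e^{-z^2/2}\cosh z\ge1-z^4/12$. Taking $s=1$ and using $E\xi_1^{10}=945$,
\[
\bar p(c)\ge2\phi(1)\,E\int_0^{\xi_1^2/c^2}e^{-z^2/2}\cosh z\,dz\ge\frac{2\phi(1)}{c^2}\Big(1-\frac{945}{60c^8}\Big).
\]
At $c=3.1$ the right side exceeds $0.0502$. \hfill$\square$

\subsection*{\textbf{PROOF OF COROLLARY \ref{Cor}}}

Theorem \ref{T4}$(\mathbf b)$ holds along every sequence with a given bound on fourth moments. Hence the conditional rejection probability is at most $\bar p(c)+\epsilon$ whenever the ratios in C3$(\mathbf{ii})$ and C4, and $|\langle K,\widetilde\Sigma\rangle/V-1|$, are all small enough. It suffices to show that they tend to zero in probability.

Put $N=nT$ and $d=\min(n,T)$. Let $X$ be a fixed linear combination of the $\widetilde X_j$, with covariance matrix $\Omega$.

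We have $\|E(X'X)\|_\op\le Cn$, and by (\ref{var}) each entry of $X'X$ has variance at most $Cn$. Therefore
\[
E\|X\|_\op^4\le E\|X'X\|^2\le C(n^2T+nT^2)\le CN^2/d .
\]

Next, $\sum\|a_\ell\|^4\le\|\widetilde\Sigma\|_\op\tr\widetilde\Sigma\le CN$, so $E\sum(x'a_\ell)^4\le CN$.

The variable $a_\ell'\Gamma(xx')a_\ell=x'\Gamma(a_\ell a_\ell')x$ has variance at most $C\|a_\ell\|^4$ and mean $a_\ell'\Gamma(\Omega)a_\ell$. The squared means sum to at most $\|\widetilde\Sigma\|_\op^2\|\Omega\|^2\le CN$. So $E\sum\{a_\ell'\Gamma(xx')a_\ell\}^2\le CN$.

In case $(\mathbf{ii})$, the variable $\langle\Gamma(xx')-xx',\widetilde\Sigma\rangle=x'(\Gamma\widetilde\Sigma-\widetilde\Sigma)x$ has mean $\langle\Gamma\Omega-\Omega,\widetilde\Sigma\rangle=0$ and variance at most $CN$.

Each of these bounds concerns the norm of a linear or quadratic function of $x$. By linearity and polarisation they extend to $Nh$, which is a combination of the $\tilde x_j$ with $O_p(1)$ coefficients. Since $V^{-1}=O_p(N)$, for $\cR=\Gamma$ we obtain from (\ref{Kop})
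\[
\|K\|_\op/V=O_p(d^{-1/2}),\qquad V^{-2}\sum_\ell\{(h'a_\ell)^4+q_{\ell\ell}^2\}=O_p(N^{-1}).
\]
The last term in C3$(\mathbf{ii})$ is at most $\|\widetilde\Sigma\|_\op^2\|K\|_\op^2$. The quantity $\langle K,\widetilde\Sigma\rangle/V-1$ is zero in cases $(\mathbf i)$ and $(\mathbf{iii})$, and $O_p(N^{-1/2})$ in case $(\mathbf{ii})$.

In case $(\mathbf{iii})$, Lemma \ref{Ltoe} and $\|H\|^2=O_p(1/N)$ give
\[
\|\Pi(hh')\|/V=O_p(d^{-1/4}\log^{1/2}T)=o_p(1).
\]
Adding $2\Pi(hh')$ to $K$ changes $\|K\|_\op$ and $(\sum q_{\ell\ell}^2)^{1/2}$ by at most $C\|\Pi(hh')\|$, so the conditions still hold.

In all three cases the conditional mean of $|\widehat V|$ is $O_p(\|H\|^2)=O_p(1/N)$. \hfill$\square$

\subsection*{\textbf{PROOF OF PROPOSITION \ref{P2}}}

Let $z=h/\|h\|$ and $\Sigma_1=I+\{zz'+\Gamma(zz')\}/4$. By (\ref{Kop}), $\|\Gamma(zz')\|_\op\le1/2$, so $\Sigma_1\in\mathcal S$.

If $g'x=1$, then $g'z=\|h\|\le\|g\|$, and
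\[
g'\Sigma_1g\ge\tfrac78\|g\|^2+\tfrac14\|h\|^2\ge\tfrac98\|h\|^2 .
\]
So under $\Sigma_1$ we have $V\ge v\ge9\|H\|^2/8$, whereas $V=\|H\|^2$ under $I$.

The eigenvalues $e_j$ of $\Sigma_1-I$ satisfy $\sum e_j^2\le1/4$. Under $N(0,I)$, the likelihood ratio of $N(0,\Sigma_1)$ has second moment $\prod(1-e_j^2)^{-1/2}\le(3/4)^{-1/2}$. By the Cauchy--Schwarz inequality, events whose probability tends to zero under $I$ also have vanishing probability under $\Sigma_1$, uniformly in a common mean. This proves $(\mathbf a)$.

For $(\mathbf b)$, put $c=\Phi^{-1}(1-\alpha/2)$. Replace the confidence set by the empty set whenever its length exceeds $2.1\,c\|H\|$. This changes its coverage under $\Sigma_1$ by $o(1)$, uniformly in the parameters. By Lemma \ref{Llow}, the smallest coverage of the modified set is at most $2\Phi(1.05\sqrt{8/9}\,c)-1<1-\alpha$. \hfill$\square$

\bigskip
\renewcommand{\theequation}{B.\arabic{equation}}\setcounter{equation}{0}
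\renewcommand{\thelemma}{B.\arabic{lemma}}
\begin{center}{\large\textbf{Appendix B: LEMMAS}}\end{center}

The first lemma is an anti-concentration inequality of the kind proved for general polynomials by Carbery and Wright (2001). We give a direct proof because the test needs an explicit constant.

\begin{lemma}\label{Lanti}
Let $S$ be a linear form and $W$ a quadratic form in a centred Gaussian vector, with $EW=ES^2$. Then $P\{S^2>c^2|W|\}\le\sqrt3/c$ for all $c>0$.
\end{lemma}

\begin{proof}
Write $S=s'\xi$ and $W=\xi'Q\xi$, with $\xi$ standard normal and $Q$ symmetric. We may assume $\|s\|=1$, so that $\tr Q=1$, and $\delta=c^{-2}<1/3$. Call the probability $p$.

Let $\xi^\circ$ be an independent copy of $\xi$, and put $\zeta=(\xi+i\xi^\circ)/\sqrt2$. If the event occurs for both copies, then $|\zeta^*Q\zeta|<\delta|s'\zeta|^2$. With $Q_\pm=Q\pm\delta ss'$, this gives
\[
p^2\le P\{\zeta^*Q_-\zeta<0<\zeta^*Q_+\zeta\}=F(\lambda^-)-F(\lambda^+).
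\]
Here $\lambda^\pm$ are the ordered eigenvalues of $Q_\pm$, and $F(\lambda)=P\{\sum\lambda_jE_j\le0\}$ for independent standard exponential $E_j$. Neither form has an atom, since $\tr Q_\pm=1\pm\delta\ne0$.

By Weyl's inequality, $\lambda_j^+\ge\lambda_j^-$ for all $j$. Move from $\lambda^+$ to $\lambda^-$ by lowering one coordinate at a time. Along this path $m=\sum\lambda_j$ falls from $1+\delta$ to $1-\delta$. We claim that, for $\lambda_j\neq0$,
\begin{equation}
|\partial F/\partial\lambda_j|\le(1+e^{-1})/m . \label{der}
\end{equation}

If all the other coordinates vanish, then $\lambda_j=m>0$ and $F=0$ on that segment. Otherwise $R=\sum_{l\ne j}\lambda_lE_l$ has a bounded log-concave density $f$. Then $F$ is Lipschitz in $\lambda_j$, and
\[
-\partial F/\partial\lambda_j=\int_0^\infty te^{-t}f(-\lambda_jt)\,dt=g(0).
\]
Here $g$ is the density of $R+\lambda_j\chi$, where $\chi$ is independent of $R$ and has density $te^{-t}$. Since $te^{-t}\le1/e$, we have $g(0)\le1/(e|\lambda_j|)$. This proves (\ref{der}) when $\lambda_j\le-m/(1+e)$.

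In the remaining case, the mean of $g$ is $m+\lambda_j\ge m/(1+e^{-1})$. As a convolution of log-concave densities, $g$ is log-concave, so its hazard rate is nondecreasing. If $g(0)>0$, its upper tail at $t>0$ is therefore at most $e^{-g(0)t}$, and its mean is at most $1/g(0)$. This again gives (\ref{der}).

Integrating along the path, and using convexity in $\delta\in[0,1/3]$,
\[
p^2\le(1+e^{-1})\log\frac{1+\delta}{1-\delta}\le(1+e^{-1})\,3\delta\log2<3\delta .\qedhere
\]
\end{proof}

\begin{lemma}\label{Lnorm}
Let $\xi$ be standard normal. For all $s,\epsilon\ge0$,
\[
P\{|1+s\xi|<\epsilon\}\le0.522\,\epsilon+0.478\,\mathbf 1(\epsilon>1).
\]
\end{lemma}

\begin{proof}
Only the case $s>0$ and $\epsilon\le1$ needs proof. Let $f(t)=\phi(1)(2-t)$ on $[0,1]$ and $f(t)=\phi(t)$ for $t>1$. Then $f$ is convex. It dominates $\phi$, because $\phi$ is concave on $[0,1]$ and the first piece is its tangent at one. Its integral is $1.5\phi(1)+\Phi(-1)<0.522$.

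The average of a convex function over an interval with a fixed centre is nondecreasing in the length of the interval. With $z=1/s$, the probability is therefore at most
\[
\int_{z(1-\epsilon)}^{z(1+\epsilon)}f\le\epsilon\int_0^{2z}f\le0.522\,\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{Llow}
Let $y\sim N(\theta x,\Sigma)$, with $x\ne0$ and $\Sigma$ positive definite. Put $v=\min\{g'\Sigma g:g'x=1\}$. Let $e$ be the residual of $y$ on $x$, and let $\tau$ be the total variation distance between the laws of $e$ under $\Sigma$ and under $\sigma^2I$. Every confidence set $\mathcal C$ satisfies
\[
\inf_\theta P_{\theta,\Sigma}\{\theta\in\mathcal C\}\le\tau+(2\pi v)^{-1/2}\sup_\theta E_{\theta,\sigma^2I}|\mathcal C| .
\]
If $|\mathcal C|\le l$ always, the left side is also at most $\psi(l)=2\Phi(l/(2\sqrt v))-1$.
\end{lemma}

\begin{proof}
The data are equivalent to $(b,e)$, where $b=x'y/\|x\|^2$. The law of $e$ does not depend on $\theta$. Under $\Sigma$ and given $e$, the variable $b-\theta$ is normal with variance $v$ and a mean that does not depend on $\theta$. Integrating its density over $\theta\in\mathcal C(b,e)$ gives at most $\psi(|\mathcal C(b,e)|)$.

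Let $\theta$ be uniform on $[-R,R]$. Then $P\{|b|>R\}\to0$ as $R\to\infty$. By Fubini's theorem, the average coverage under $\Sigma$ is at most $E_\Sigma f_R(e)+o(1)$, where
\[
f_R(e)=\frac1{2R}\int_{-R}^R\psi(|\mathcal C(b,e)|)\,db\in[0,1].
\]
This proves the second claim.

For the first, $E_\Sigma f_R\le\tau+E_{\sigma^2I}f_R$. Under $\sigma^2I$, $b$ is independent of $e$. With $\theta$ uniform, its law is within $o(1)$ in total variation of the uniform law on $[-R,R]$. Hence $E_{\sigma^2I}f_R\le\sup_\theta E_{\theta,\sigma^2I}\psi(|\mathcal C|)+o(1)$. Finally, $\psi(l)\le l/\sqrt{2\pi v}$.
\end{proof}

\begin{lemma}\label{Ltoe}
For $Z,G\in\cE$, we have $\|\Pi(zg')\|^2=\|\Pi(gz')\|^2\le4\log(eT)\,\|Z\|_\op^2\|G\|^2$.
\end{lemma}

\begin{proof}
For antisymmetric $B$, $\|JBJ\|^2=\|B\|^2-q(B)$, where $q(B)=2\|B\mathbf 1\|^2/T$. The antisymmetric Toeplitz matrices have the orthogonal basis $B_1,\dots,B_{T-1}$, where $B_r$ has entries $1$ and $-1$ on the $r$th diagonals above and below the main one. We have $\|B_r\|^2=2(T-r)$ and $\|B_r\mathbf 1\|^2=2\min(r,T-r)$. On this space the nonnegative form $q$ therefore has trace
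\[
\frac2T\sum_{r=1}^{T-1}\min\Big(\frac r{T-r},1\Big)\le2\int_0^1\min\Big(\frac t{1-t},1\Big)dt=2\log2 .
\]
Its largest eigenvalue is one, attained at $B_{ts}=s-t$, for which $JBJ=0$. The other eigenvalues are at most $2\log2-1<1/2$. So every element of $\mathcal A$ can be written as $JBJ$ with $\|B\|^2\le2\|JBJ\|^2$.

Let $F=JFJ$, and write $\varpi F=JBJ$ in this way. Let $F^0$ be the projection of $F$ on the Toeplitz matrices with zero diagonal. Then
\[
\|\varpi F\|^2=\langle F,B\rangle=\langle F^0,B\rangle\le\sqrt2\,\|F^0\|\,\|\varpi F\|,
\]
so that
\[
\|\varpi F\|^2\le2\|F^0\|^2=2\sum_{0<|r|<T}\frac{(\sum_tF_{t+r,t})^2}{T-|r|}.
\]
Apply this to every block of $zg'$ and add over $p$ and $q$. The numerators at lag $r$ add up to $\|ZN_rG'\|^2\le\|Z\|_\op^2\|G\|^2$, where $N_r$ is a shift matrix. Also $\sum_{0<|r|<T}(T-|r|)^{-1}\le2\log(eT)$. Finally, $\Pi(gz')$ is the transpose of $\Pi(zg')$.
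\end{proof}

The last lemma is the Lindeberg replacement argument for quadratic forms; compare Rotar' (1979).

\begin{lemma}\label{Lswap}
Assume C3, and use the notation in the proof of Theorem \ref{T4}. The characteristic functions of $(S/V^{1/2},W/D)$ and $(S^g/V^{1/2},W^g/D)$ differ by $o(1)$ at every point.
\end{lemma}

\begin{proof}
For either set of innovations, $\sum q_{\ell\ell}(\varepsilon_\ell^2-1)$ has variance $o(V^2)$. So it suffices to compare $Ee^{if}$, where $a,b$ are fixed and
\[
f=aS/V^{1/2}+\frac bD\sum_{\ell\ne m}q_{\ell m}\varepsilon_\ell\varepsilon_m .
\]
For each $\ell$ we have $f=f_\ell+\varepsilon_\ell R_\ell$, where $f_\ell$ and
\[
R_\ell=a\,h'a_\ell/V^{1/2}+\frac{2b}D\sum_{m\ne\ell}q_{\ell m}\varepsilon_m
\]
do not involve $\varepsilon_\ell$. Put $I_\ell=ER_\ell^2$. Then $\sum I_\ell\le a^2+2b^2$, and $\sup I_\ell\to0$ by C3$(\mathbf{ii})$. Bounded fourth moments give $E|R_\ell|^3\le CI_\ell^{3/2}$, whichever innovations have already been replaced.

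Replace the innovations by standard normal ones, one at a time. The first two moments agree, so by Taylor's theorem the $\ell$th step changes $Ee^{if}$ by at most $CI_\ell^{3/2}$. The partially replaced forms converge in mean square to the fully replaced one. The total change is thus at most $C(\sup I_\ell)^{1/2}\sum I_\ell$, which tends to zero.
\end{proof}

\bigskip
\begin{center}{\large\textbf{REFERENCES}}\end{center}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

Allen, G.I. and Tibshirani, R. (2012). Inference with transposable data: modelling the effects of row and column correlations. \emph{J. R. Stat. Soc. B} 74.

Arellano, M. (1987). Computing robust standard errors for within-groups estimators. \emph{Oxford Bull. Econ. Stat.} 49.

Bentkus, V. and Dzindzalieva, D. (2015). A tight Gaussian bound for weighted sums of Rademacher random variables. \emph{Bernoulli} 21.

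Cameron, A.C., Gelbach, J.B. and Miller, D.L. (2011). Robust inference with multiway clustering. \emph{J. Bus. Econ. Stat.} 29.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.

Chen, Y. (2026). Covariance identification from regression residuals. arXiv:2610.41722.

Chiang, H.D., Hansen, B.E. and Sasaki, Y. (2024). Standard errors for two-way clustering with serially correlated time effects. \emph{Rev. Econ. Stat.}

Conley, T.G. (1999). GMM estimation with cross sectional dependence. \emph{J. Econometrics} 92.

Ding, P., Lei, L., Zhang, Z. and Zhou, W. (2026). Two routes to validity: nonstandard standard errors are more robust than we think. arXiv:2612.17969.

Driscoll, J.C. and Kraay, A.C. (1998). Consistent covariance matrix estimation with spatially dependent panel data. \emph{Rev. Econ. Stat.} 80.

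Efron, B. (1969). Student's $t$-test under symmetry conditions. \emph{J. Amer. Statist. Assoc.} 64.

Efron, B. (2009). Are a set of microarrays independent of each other? \emph{Ann. Appl. Stat.} 3.

Gneiting, T. (2002). Nonseparable, stationary covariance functions for space-time data. \emph{J. Amer. Statist. Assoc.} 97.

Guo, W., Toulis, P. and Wang, Y. (2026). Finite-sample valid permutation inference under multi-way clustering. arXiv:2601.08610.

Harris, K.D. (2020). A shift test for independence in generic time series. arXiv:2012.06862.

Hidalgo, J. and Schafgans, M. (2021). Inference without smoothing for large panels with cross-sectional and temporal dependence. \emph{J. Econometrics} 223. Conditions are numbered as in the arXiv version of June 2020.

Hoff, P.D. (2016). Limitations on detecting row covariance in the presence of column covariance. \emph{J. Multivariate Anal.} 152.

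Hornstein, M., Fan, R., Shedden, K. and Zhou, S. (2019). Joint mean and covariance estimation with unreplicated matrix-variate data. \emph{J. Amer. Statist. Assoc.} 114.

Hounyo, U. and Lin, J. (2026). Beyond Gaussian limits: panel inference with spatially and serially dependent common effects. arXiv:2605.00709.

Ibragimov, R. and M\"uller, U.K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{J. Bus. Econ. Stat.} 28.

Kiefer, N.M., Vogelsang, T.J. and Bunzel, H. (2000). Simple robust testing of regression hypotheses. \emph{Econometrica} 68.

Kim, M.S. and Sun, Y. (2013). Heteroskedasticity and spatiotemporal dependence robust inference for linear panel models with fixed effects. \emph{J. Econometrics} 177.

Kojevnikov, D. and Song, K. (2023). Some impossibility results for inference with cluster dependence with large clusters. \emph{J. Econometrics} 237.

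Leung, M.P. (2022). Dependence-robust inference using resampled statistics. \emph{J. Appl. Econometrics} 37.

Peres, A. (1996). Separability criterion for density matrices. \emph{Phys. Rev. Lett.} 77.

P\"otscher, B.M. and Preinerstorfer, D. (2018). Controlling the size of autocorrelation robust tests. \emph{J. Econometrics} 207.

Rao, C.R. (1970). Estimation of heteroscedastic variances in linear models. \emph{J. Amer. Statist. Assoc.} 65.

Robinson, P.M. (1998). Inference-without-smoothing in the presence of nonparametric autocorrelation. \emph{Econometrica} 66.

Rotar', V.I. (1979). Limit theorems for polylinear forms. \emph{J. Multivariate Anal.} 9.

Song, K. (2016). Ordering-free inference from locally dependent data. Working paper.

Yap, L. (2026). Variance estimation with dependence and heterogeneous means. arXiv:2603.11497.
\par}
\end{document}
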